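# Model assisted variable clustering: a short proof of perfect recovery with PECOK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable clustering seeks to sort the $p$ coordinates of a random vector into homogeneous groups, given $n$ independent observations. Bunea, Giraud, Luo, Royer and Verzelen proved that, in a $G$-block covariance model, a corrected convex relaxation of $K$-means called PECOK finds the groups exactly at a near-minimax separation. We give a short proof of their theorem, with the same rate, for sub-Gaussian data and unbalanced groups. It rests on the fact that $I-B$ is a graph Laplacian for every feasible matrix $B$. After a shift of the objective, recovery reduces to the positivity of one bilinear form per pair of variables. The only outside tools are Bernstein's inequality and a net of the sphere. The assertion about the data-driven correction needs groups of at least three variables. This hypothesis is missing from the original statement, and we show that the assertion is false without it.

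## 1. Introduction

In variable clustering, one observes independent copies $X^{(1)},\dots,X^{(n)}$ of a vector $X=(X_1,\dots,X_p)$ and asks which of its coordinates play the same role. Bunea, Giraud, Luo, Royer and Verzelen [2] formalize this question through a block structure on the covariance matrix. Their PECOK procedure subtracts a diagonal correction from the sample covariance and then solves the semidefinite relaxation of $K$-means due to Peng and Wei [8]. Its exact recovery guarantee, Theorem 5.3 of [2], is the subject of this note. A Gaussian version first appeared in [3].

### 1.1. The $G$-block covariance model

Let $X\in\mathbb R^p$, $p\ge3$, be centered with covariance

$$\Sigma=AC^*A^t+\Gamma. \tag{1.1}$$

Here $A_{ak}=\mathbf 1\{a\in G_k^*\}$ encodes a partition $G^*=\{G_1^*,\dots,G_K^*\}$, the matrix $C^*$ is symmetric, and $\Gamma$ is diagonal. As in [2], $G^*$ is the coarsest partition admitting such a decomposition, and $\Gamma_{aa}=0$ when $\{a\}$ is a group. Neither $C^*$ nor $\Gamma$ is assumed positive semidefinite. The relevant parameters are

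$$\Delta(C^*)=\min_{j\ne k}\,(C^*_{jj}+C^*_{kk}-2C^*_{jk}),\qquad m=\min_k|G_k^*|,\qquad \gamma=\max_a|\Gamma_{aa}|.$$

### 1.2. Our contribution

**(1) A direct criterion for optimality.** The analysis in [2, 3] bounds several error terms uniformly over the feasible set, through a lemma that mixes entrywise and spectral norms. We replace that lemma by the Laplacian identity. No dual variables have to be solved for, and the data are never split into signal and noise, so there are no separate cross terms.

**(2) A self-bounding argument for the correction.** The estimator of $\Gamma$ in [2] uses two empirical neighbors of each variable, which may lie in the wrong groups. One inequality controls its bias, with no case distinction on where the neighbors lie.

**(3) The role of small groups.** For a generic correction, our proof covers every $m\ge1$. For the specific estimator of [2] it covers $m\ge3$, and we give Gaussian counterexamples for $m=1$ and $m=2$.

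### 1.3. Organization of the paper

Section 2 recalls PECOK and states the theorem. Section 3 contains the whole proof. Section 4 adapts it to bounded variables and approximate block models, and Section 5 compares it with earlier arguments. The counterexamples are in Appendix A.

### 1.4. Notation

We write $|\cdot|_q$ for entrywise norms, $\|\cdot\|_{op}$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius product. For diagonal $D$, let $|D|_V=\max_aD_{aa}-\min_aD_{aa}$. The symbol $\lesssim$ hides a numerical constant, and $a\sim b$ means that $a$ and $b$ share a group of $G^*$. Set

$$\widehat\Sigma=\frac1n\sum_{i=1}^nX^{(i)}(X^{(i)})^t,\qquad W=\widehat\Sigma-\Sigma,\qquad S=AC^*A^t,\qquad v_{ab}=e_a-e_b,$$

where $(e_a)$ is the canonical basis. Let $\sigma(x)^2=x^t\Sigma x$ and $\widehat\sigma(x)^2=x^t\widehat\Sigma x$.

The partnership matrix $B^*$ has entries $B^*_{ab}=1/|G_k^*|$ for $a,b\in G_k^*$, and $B^*_{ab}=0$ for $a\not\sim b$. It is the orthogonal projector that averages within groups. We put $Q=I-B^*$. The model enters mainly through

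$$SQ=QS=0\qquad\text{and}\qquad \sigma(x)^2\le x^tSx+\gamma|x|_2^2. \tag{1.2}$$

### 1.5. Distributional assumptions

Let $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb E\,e^{Y^2/s^2}\le2\}$.

**Assumption 1.** There is $L\ge1$ such that $\|x^tX\|_{\psi_2}\le L\,\sigma(x)$ for all $x\in\mathbb R^p$.

For invertible $\Sigma$, this is the condition $\|\Sigma^{-1/2}X\|_{\psi_2}\le L$ of [2]. Requiring $L\ge1$ is no restriction, since $\mathbb EY^2\le\|Y\|_{\psi_2}^2$.

## 2. Penalized convex $K$-means: PECOK

### 2.1. PECOK algorithm

The feasible set of the Peng–Wei relaxation is

$$\mathcal C=\{B\in\mathbb R^{p\times p}:\ B=B^t\succcurlyeq0,\ \ B_{ab}\ge0\ \text{for all }a,b,\ \ B\mathbf 1=\mathbf 1,\ \ \operatorname{tr}B=K\}.$$

It contains $B^*$.

> **The PECOK algorithm [2]**
>
> 1. Compute a diagonal estimator $\widehat\Gamma$ of $\Gamma$.
> 2. Find a maximizer $\widehat B$ of $\langle\widehat\Sigma-\widehat\Gamma,B\rangle$ over $\mathcal C$.
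> 3. Obtain $\widehat G$ from the columns of $\widehat B$, by any rule that returns $G^*$ on input $B^*$.

We say that PECOK *succeeds* if $B^*$ is the unique maximizer in Step 2. Then $\widehat B=B^*$ and $\widehat G=G^*$.

### 2.2. Construction of $\widehat\Gamma$

In our notation, the estimator of [2] is defined as follows. With $0/0=0$, let

$$V(a,b)=\max_{c,d\notin\{a,b\}}\frac{|v_{ab}^t\widehat\Sigma v_{cd}|}{\widehat\sigma(v_{cd})}.$$

Let $b_1(a)$ and $b_2(a)$ be the two indices $b\ne a$ with the smallest values of $V(a,b)$, in that order, with ties broken arbitrarily. Set

$$\widehat\Gamma_{aa}=v_{ab_1(a)}^t\,\widehat\Sigma\,v_{ab_2(a)}. \tag{2.1}$$

### 2.3. Perfect cluster recovery with PECOK

Define

$$r=\sqrt{\frac{\log p}{mn}}+\sqrt{\frac{p}{nm^2}}+\frac{\log p}{n}+\frac{p}{nm}.$$

**Theorem 2.1** (cf. [2, Theorem 5.3]). *There are a numerical constant $c_1>0$ and a constant $c_L$, depending only on $L$, with the following property. Under Assumption 1, if $L^4\log p\le c_1n$, both statements below hold on an event $\Omega$ of probability at least $1-1/p$.*

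*(i) PECOK succeeds for every diagonal $\widehat\Gamma$ with $|\widehat\Gamma-\Gamma|_V\le\delta$, provided that*

$$\Delta(C^*)\ge c_L\Big(\gamma r+\frac\delta m\Big). \tag{2.2}$$

*(ii) If $m\ge3$ and $\Delta(C^*)\ge c_L\gamma r$, PECOK succeeds with the estimator (2.1).*

**Remark 1.** The event $\Omega$ does not depend on $\widehat\Gamma$. If an estimator, possibly computed from the same data, satisfies $|\widehat\Gamma-\Gamma|_V\le\delta$ with probability $1-c/p$, then (2.2) gives recovery with probability at least $1-(c+1)/p$. Up to the naming of constants, this is the formulation in [2].

**Remark 2.** The hypothesis $m\ge3$ appears in the analyses of (2.1) in [3, Proposition 4] and [9, Proposition 4], but not in the statement of [2, Theorem 5.3]. It cannot be removed, whatever the constants.

**Proposition 2.2.** *Let $m\in\{1,2\}$, $n\ge1$, $p\ge11$ and $\tau>0$. There is a nondegenerate Gaussian model (1.1), with smallest group size $m$ and $\Delta(C^*)\ge\tau\gamma$, in which PECOK with the estimator (2.1) returns $\widehat B\ne B^*$ with probability at least $1/40$.*

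The proposition is proved in Appendix A and is not used elsewhere.

## 3. Proof of perfect recovery

### 3.1. A criterion for optimality

For $a\not\sim b$, define

$$u_{ab}=v_{ab}-Qv_{ab}=B^*v_{ab},\qquad w_{ab}=v_{ab}+Qv_{ab}=2v_{ab}-u_{ab}.$$

**Lemma 3.1.** *Let $H$ be symmetric. If $QHQ\preccurlyeq0$ and $u_{ab}^tHw_{ab}>0$ for all $a\not\sim b$, then $B^*$ is the unique maximizer of $\langle H,B\rangle$ over $\mathcal C$.*

*Proof.* Let $N=H-QHQ$ and $B\in\mathcal C$. We have $\langle H,B^*\rangle=\operatorname{tr}N$. We also have $\langle H,B\rangle\le\langle N,B\rangle$, because $QHQ\preccurlyeq0$ and $B\succcurlyeq0$. Since $B$ is symmetric with unit row sums, $I-B$ is the Laplacian $\sum_{a<b}B_{ab}v_{ab}v_{ab}^t$. Therefore

$$\langle H,B^*-B\rangle\ \ge\ \langle N,I-B\rangle=\sum_{a<b}B_{ab}\,(v_{ab}-Qv_{ab})^tH(v_{ab}+Qv_{ab}).$$

The terms with $a\sim b$ vanish, as $Qv_{ab}=v_{ab}$. The others equal $B_{ab}\,u_{ab}^tHw_{ab}$. So the sum is positive unless $B_{ab}=0$ for all $a\not\sim b$. In that case $B$ fixes the indicator of every group, so $BB^*=B^*=B^*B$. Then $B-B^*=QBQ$ is positive semidefinite with trace zero, and $B=B^*$. ∎

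### 3.2. The event $\Omega$

We use two textbook facts.

* **Bernstein's inequality for products** [12, Lemma 2.7.7, Exercise 2.7.10 and Corollary 2.8.3]. There is a numerical constant $\kappa\ge1$ such that, for i.i.d. copies $(Y_i,Y_i')$ of any sub-Gaussian pair $(Y,Y')$ and any $s>0$, with probability at least $1-2e^{-s}$,
$$\Big|\frac1n\sum_{i=1}^nY_iY_i'-\mathbb E\,YY'\Big|\le\kappa\|Y\|_{\psi_2}\|Y'\|_{\psi_2}\Big(\sqrt{\frac sn}+\frac sn\Big).$$

* **Nets** [11, Lemmas 5.2 and 5.4]. There is a set $\mathcal N$ of at most $9^p$ unit vectors such that $\|F\|_{op}\le2\max_{x\in\mathcal N}|x^tFx|$ for every symmetric $p\times p$ matrix $F$.

Take $c_1=(60\kappa)^{-2}$, and set

$$\varepsilon=10\kappa L^2\sqrt{\frac{\log p}n}\le\frac16,\qquad \lambda=8\kappa L^2\gamma\Big(\sqrt{\frac pn}+\frac pn\Big).$$

Let $\Omega$ be the event on which $\|QWQ\|_{op}\le\lambda$ and

$$|x^tWy|\le\varepsilon\,\sigma(x)\sigma(y)\quad\text{for all pairs }(x,y)=(u_{ab},w_{ab})\text{ and }(x,y)=(v_{ab},v_{cd}). \tag{3.1}$$

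For (3.1), apply Bernstein's inequality with $s=7\log p$ to $(x^tX,y^tX)$, for each of these at most $2p^4$ pairs. For the operator norm, apply it with $s=4p$ to $Y=Y'=(Qx)^tX$ for each $x\in\mathcal N$, noting that $\sigma(Qx)^2\le\gamma$ by (1.2). A union bound gives

$$\mathbb P(\Omega^c)\le4p^{-3}+2(9e^{-4})^p\le1/p.$$

The rest of the proof is deterministic and takes place on $\Omega$.

### 3.3. Proof of Theorem 2.1(i)

All matrices in $\mathcal C$ have the same trace, so subtracting a multiple of $I$ from $\widehat\Sigma-\widehat\Gamma$ does not change the maximizers. Choose $\mu\in\mathbb R$ such that the diagonal entries of $D=\widehat\Gamma-\Gamma+\mu I$ lie in $[\lambda,\lambda+\delta]$. We apply Lemma 3.1 to

$$H=\widehat\Sigma-\widehat\Gamma-\mu I=S+W-D.$$

Its first condition holds, since $QHQ=QWQ-QDQ\preccurlyeq\lambda Q-\lambda Q=0$.

For the second, fix $a\in G_j^*$ and $b\in G_k^*$ with $j\ne k$. Drop the subscripts of $u_{ab},v_{ab},w_{ab}$, and let $\Delta=v^tSv\ge\Delta(C^*)$. Since $u=\mathbf 1_{G_j^*}/|G_j^*|-\mathbf 1_{G_k^*}/|G_k^*|$ and $w=2v-u=v+Qv$,

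$$|u|_\infty\le1/m,\qquad |u|_2^2\le2/m,\qquad |w|_1\le6,\qquad |w|_2^2\le8.$$

By (1.2), $u^tSw=u^tSu=w^tSw=\Delta$. As $|u^tDw|\le|u|_\infty|D|_\infty|w|_1$, we get

$$u^tHw\ge\Delta-|u^tWw|-\frac{6(\lambda+\delta)}m. \tag{3.2}$$

Next, (3.1) and (1.2) give

$$|u^tWw|\le\varepsilon\sqrt{(\Delta+2\gamma/m)(\Delta+8\gamma)}\le\varepsilon\Delta+\varepsilon\sqrt{10\gamma\Delta}+\frac{4\gamma\varepsilon}{\sqrt m}\le\frac\Delta2+8\gamma\varepsilon^2+\frac{4\gamma\varepsilon}{\sqrt m}.$$

The last step uses $\varepsilon\le1/6$ and $\varepsilon\sqrt{10\gamma\Delta}\le\Delta/3+8\gamma\varepsilon^2$. Thus $u^tHw>0$, and PECOK succeeds, whenever

$$\Delta(C^*)>16\gamma\varepsilon^2+\frac{8\gamma\varepsilon}{\sqrt m}+\frac{12(\lambda+\delta)}m. \tag{3.3}$$

The right side is $\lesssim L^4\gamma r+\delta/m$. Hence (2.2) implies (3.3) when $c_L$ is a large enough numerical multiple of $L^4$. In the degenerate case $\gamma=\delta=0$, the strict inequality holds as well: $\Delta=\operatorname{Var}(X_a-X_b)$ is positive, since otherwise the two groups could be merged. ∎

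### 3.4. Proof of Theorem 2.1(ii)

**Lemma 3.2.** *If $m\ge3$, the estimator (2.1) satisfies $|\widehat\Gamma-\Gamma|_\infty\le16\gamma\varepsilon$ on $\Omega$.*

*Proof.* By (3.1), $(1-\varepsilon)\sigma(v_{cd})^2\le\widehat\sigma(v_{cd})^2\le(1+\varepsilon)\sigma(v_{cd})^2$ for all $c,d$.

Fix $a$ and write $b_i=b_i(a)$. If $b\sim a$ and $b\ne a$, then $\sigma(v_{ab})^2\le2\gamma$, and $v_{ab}^t\Sigma v_{cd}=0$ for all $c,d\notin\{a,b\}$. So (3.1) gives $V(a,b)\le\varepsilon\sqrt{2\gamma/(1-\varepsilon)}$. There are at least two such indices $b$, whence

$$V(a,b_i)\le\varepsilon\sqrt{2\gamma/(1-\varepsilon)},\qquad i=1,2.$$

Define

$$\theta=\max_{i,j\in\{1,2\}}|v_{ab_i}^tSv_{ab_j}|,\qquad T=\theta+2\gamma,$$

and let $(i,j)$ attain the maximum. As $m\ge3$, we can choose $c\sim a$ and $d\sim b_j$, both outside $\{a,b_i\}$ and possibly equal. Then $v_{ab_i}^tSv_{ab_j}=v_{ab_i}^t\Sigma v_{cd}$. By (1.2), each of $\sigma(v_{ab_1})^2$, $\sigma(v_{ab_2})^2$ and $\sigma(v_{cd})^2$ is at most $T$. Consequently

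$$\theta\le|v_{ab_i}^t\widehat\Sigma v_{cd}|+\varepsilon T\le V(a,b_i)\,\widehat\sigma(v_{cd})+\varepsilon T\le\varepsilon T\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}+\varepsilon T\le3\varepsilon T.$$

Since $3\varepsilon\le1/2$, this forces $T\le4\gamma$.

Finally, $a,b_1,b_2$ are distinct, so $v_{ab_1}^t\Gamma v_{ab_2}=\Gamma_{aa}$. Therefore

$$|\widehat\Gamma_{aa}-\Gamma_{aa}|=|v_{ab_1}^t(S+W)v_{ab_2}|\le\theta+\varepsilon T\le4\varepsilon T\le16\gamma\varepsilon.\qquad∎$$

We may thus take $\delta=32\gamma\varepsilon$ in part (i). Since $\delta/m\lesssim L^2\gamma r$, part (ii) follows after enlarging $c_L$. This completes the proof of Theorem 2.1. ∎

## 4. Bounded variables and approximate $G$-block covariance models

The argument behind (3.2) uses only the bound $\|QWQ\|_{op}\le\lambda$, so it also serves in the other settings of [2]. Part (a) below corresponds to Theorem 5.4 of that paper.

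**Proposition 4.1.** *There are a numerical constant $c_2$ and a constant $c_L'$, depending only on $L$, such that the following holds in each case below. With probability at least $1-1/p$, PECOK succeeds for every diagonal $\widehat\Gamma$ with $|\widehat\Gamma-\operatorname{Diag}(\Gamma)|_V\le\delta$.*

*(a) Model (1.1) holds, $|X|_\infty\le M$ almost surely, and*

$$\Delta(C^*)>c_2\Big[M\sqrt{\frac{\gamma p\log p}{nm^2}}+M^2\frac{p\log p}{nm}+\frac\delta m\Big].$$

*(b) Assumption 1 holds, $L^4\log p\le c_1n$, the target partition satisfies (1.1) with a symmetric $\Gamma=\operatorname{Diag}(\Gamma)+R$, and*

$$\Delta(C^*)>c_L'\Big[\|\Gamma\|_{op}\,r+|R|_\infty+\frac{\|R\|_{op}+\delta}m\Big].$$

*Proof.* (a) We use the matrix Bernstein inequality [10, Theorem 1.4]. If $Y_i$ are i.i.d. centered symmetric $q\times q$ matrices with $\|Y_i\|_{op}\le\beta$ and $\|\mathbb EY_i^2\|_{op}\le\nu$, then

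$$\Big\|\frac1n\sum_iY_i\Big\|_{op}\lesssim\sqrt{\nu s/n}+\beta s/n$$

with probability at least $1-2qe^{-s}$. Take $s=5\log p$.

For $QWQ$ we have $\beta=pM^2$ and $\nu=pM^2\gamma$, because $|QX|_2^2\le pM^2$. So we can take $\lambda\lesssim M\sqrt{\gamma p\log p/n}+M^2p\log p/n$.

For the scalar $u^tWw$ we have $\beta=24M^2$ and $\nu=36M^2(\Delta+2\gamma/m)$, because $|u^tX|\le2M$ and $|w^tX|\le6M$. Hence

$$|u^tWw|-\Delta/2\lesssim M\sqrt{\frac{\gamma\log p}{mn}}+M^2\frac{\log p}n.$$

These bounds hold together, for all $a\not\sim b$, outside an event of probability at most $2p^{-4}+2p^{-3}\le1/p$. Insert them in (3.2) and use $m\le p$.

(b) With $\gamma=\|\Gamma\|_{op}$, both (1.2) and Section 3.2 remain valid. In Section 3.3, take $D=\widehat\Gamma-\operatorname{Diag}(\Gamma)+\mu I$, so that $H=S+(W+R)-D$, and replace $\lambda$ by $\lambda+\|R\|_{op}$. The only additional term in (3.2) is $|u^tRw|\le|u|_1|R|_\infty|w|_1\le12|R|_\infty$. ∎

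## 5. Discussion

### 5.1. Comparison with the original analysis

**Analysis of the SDP.** The proof in [2, 3], which Royer [9] adapted to point clustering, also works with the primal problem. Its central estimate, in the form given in [9, Lemma 4], is

$$|\langle F,B^*-B\rangle|\le\Big(6|B^*F|_\infty+\frac{\|F\|_{op}}m\Big)\sum_{a\not\sim b}B_{ab},$$

for symmetric $F$ and $B\in\mathcal C$. The signal, the cross products, the pure noise and the diagonal error are then treated in turn.

The idea of isolating the compression by $Q$ comes from that analysis. Here the shift gives this term a favorable sign, so it can be discarded instead of being compared with the off-block mass of $B$. What remains is the single form $u^tHw$. One application of Bernstein's inequality to it produces both terms of the minimax rate. The gain of $\sqrt m$ arises because $u$ averages over whole groups.

**Analysis of the correction.** The estimator (2.1), the idea of testing a neighbor against other members of the groups involved, and the rate in Lemma 3.2 are due to [2, 3]. Taking a maximum over the four products in $\theta$ lets us treat all configurations of the neighbors at once, without positivity of $C^*$.

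### 5.2. Comparison with dual certificates

Lemma 3.1 can be read as weak duality with the semidefinite slack matrix $-QHQ$, and we claim no novelty for that principle. Its closest predecessor is the certificate of Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward [1] for clusters of equal size. That certificate is also built from doubly centered blocks and a multiplier for the trace constraint. Other certificates for point clouds were developed in [6] and [7], and the approach yields a sharp threshold for Gaussian mixtures in [4]. These works do not treat model (1.1) with an estimated diagonal correction.

Eisenach and Liu [5, Section 4] do give a second proof of tightness for PECOK, by a dual certificate, in the Gaussian latent model. Their separation condition contains an additional term of order $(\max_kC^*_{kk}+\gamma)\sqrt{\log p/n}$. This term does not decrease with $m$, so their result does not imply Theorem 2.1.

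## Appendix A. Proof of Proposition 2.2

Let $X_a=z_aZ+\eta E_a$, where $Z,E_1,\dots,E_p$ are independent standard Gaussians, $\eta>0$ is small, and

$$z=\begin{cases}(1,\,3,\,0,0,0,\,9,\dots,9)&\text{for }m=1,\\[2pt] (0,0,\ 1,1,\ -1,-1,\ 3+\eta^{3/4},3+\eta^{3/4},\ 3,\dots,3)&\text{for }m=2.\end{cases}$$

Then $\Sigma=zz^t+\eta^2I$. Since $\Sigma_{ac}-\Sigma_{bc}=(z_a-z_b)z_c$ for $c\notin\{a,b\}$, the groups of $G^*$ are the level sets of $z$. Moreover $\gamma=\eta^2$ and $\Delta(C^*)\ge\eta^{3/2}$, so $\Delta(C^*)/\gamma\to\infty$ as $\eta\to0$.

Fix the $n$ observations of $(Z,E)$ and let $\eta\to0$. The constants in $O(\cdot)$ may depend on these observations. Divide the columns of the data matrix by $\sqrt n$, and decompose them along the observed vector of $Z$ and its orthogonal complement. This gives

$$\widehat\Sigma=yy^t+O(\eta^2),\qquad y_a=\rho z_a+\eta g_a,$$

where $\rho>0$ almost surely and the $g_a$ are independent $N(0,1/n)$. It follows that

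$$V(a,b)^2=(y_a-y_b)^2+O(\eta^2),\qquad \widehat\Gamma_{aa}=(y_a-y_{b_1(a)})(y_a-y_{b_2(a)})+O(\eta^2). \tag{A.1}$$

In the first formula, the upper bound is the Cauchy–Schwarz inequality. The lower bound comes from any $c,d\notin\{a,b\}$ with $|z_c-z_d|\ge1$, and such a pair always exists.

Splitting a group into parts $J,J'$ adds $hh^t$ to the partnership matrix, where $h$ is the unit vector proportional to $\mathbf 1_J/|J|-\mathbf 1_{J'}/|J'|$. It therefore adds $h^t(\widehat\Sigma-\widehat\Gamma)h$ to the objective. Merging has the opposite effect. One split and one merge, applied to $B^*$, produce another element of $\mathcal C$.

**Case $m=1$.** By (A.1), for small $\eta$ the two neighbors of index $1$ have $z$-value $0$, and those of index $2$ have $z$-values $1$ and $0$. Every other index has both neighbors in its own group. Thus $\widehat\Gamma\to\rho^2\operatorname{diag}(1,6,0,\dots,0)$.

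Merging $\{1\}$ and $\{2\}$ changes the objective by $-\tfrac12(4-1-6)\rho^2+o(1)=\tfrac32\rho^2+o(1)$. Splitting the last group changes it by $o(1)$. So, almost surely, $B^*$ is not a maximizer for small $\eta$.

**Case $m=2$.** Consider the event, of probability $1/30$, that $g_1$ is the largest and $g_2$ the smallest of $g_1,\dots,g_6$. For small $\eta$ we have $b_1(1)=2$ and $b_1(2)=1$, and the second neighbors of these two indices lie in $\{3,4,5,6\}$. For $a\in\{1,2\}$, $b\in\{3,4\}$ and $b'\in\{5,6\}$, (A.1) gives

$$V(a,b')^2-V(a,b)^2=2\rho\eta\,(2g_a-g_b-g_{b'})+O(\eta^2).$$

Hence $b_2(1)\in\{3,4\}$ and $b_2(2)\in\{5,6\}$. Both $\widehat\Gamma_{11}$ and $\widehat\Gamma_{22}$ then equal $-\rho\eta(g_1-g_2)+O(\eta^2)$. Splitting $\{1,2\}$ therefore increases the objective by $\rho\eta(g_1-g_2)+O(\eta^2)$.

Every $a\ge7$ has both neighbors in $\{7,\dots,p\}$, so $\widehat\Gamma_{aa}=O(\eta^{3/2})$. Merging the last two groups thus changes the objective by only $O(\eta^{3/2})$. As $g_1>g_2$, again $B^*$ is not a maximizer for small $\eta$.

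In both cases, Fatou's lemma shows that the probability that $B^*$ is not a maximizer has lower limit at least $1/30$ as $\eta\to0$. A sufficiently small $\eta$ gives the required model. ∎
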